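# On the Validity of the Spectral Radius Test for Multiagent Nonlinear Filtering and Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** One proposed test for the stability of a network of filtering or learning agents multiplies the spectral radii of its successive linearisations. This article determines the combination matrices for which that test is correct. For scalar filters and gradient-based learning with streaming data, it is correct if and only if the matrix is reversible and has no negative eigenvalue. For any other matrix, scalar dynamics drifting at speed $\delta$ can exceed the predicted growth rate, by an amount of exact order $\delta^2$ if the matrix is reversible and $\delta$ if it is not. For fixed costs and conventional step-sizes, reversibility alone is necessary and sufficient. In particular, every non-reversible network carries a learning problem with bounded Hessians that passes the test at every point and yet diverges exponentially.

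**Index Terms:** Multiagent systems, nonlinear dynamics, distributed learning, reversibility, Markus–Yamabe problem.

## 1. Introduction

In diffusion filtering and learning, each agent updates an estimate from its own data and averages the result with those of its neighbours [1, 2]. Convergence analyses of such schemes commonly rely on contractive local updates, sufficiently small step-sizes, or symmetric weights [2–5]. However, a network can be stable when some of its agents are not. Thus, a criterion that treats the gains and the combination weights together is desirable.

Talebi and Mandic [1, Theorem 3] proposed such a criterion. It states that the discrepancy between distributed and centralised estimates is bounded if the spectral radii of the linearised network, multiplied over a time window, give a number below one. Their proof uses the spectral radius as if it were a norm, and Section 3 shows that the statement can fail. For general systems, tests of this kind require additional hypotheses such as slow variation [6], and their autonomous form, the Markus–Yamabe conjecture, is false [7]. A diffusion network has more structure, since its Jacobian is a fixed stochastic matrix multiplied by a block-diagonal one. This raises the question: *on which networks is the test correct?*

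The closest results concern scalar linear population models in continuous time. With symmetric migration, the growth rate is at most the time average of the principal eigenvalue [8, 9]. Without symmetry, the monotonicity behind this bound can fail, as shown by examples in [10]. This article gives conditions that are both necessary and sufficient, for nonlinear agents with vector states, and quantifies the error of the test when they are violated.

***Nomenclature:***

| | |
|---|---|
| $N\ge2$, $d$ | number of agents, state dimension |
| $C=[c_{ij}]$, $\mathcal C$ | combination matrix, $C\otimes I_d$ |
| $\mathbf 1$, $\pi$ | all-ones vector, stationary distribution of $C$ |
| $\lvert\cdot\rvert$ | Euclidean norm |
| $\langle x,y\rangle$ | $\sum_i\pi_i x_i^{\mathsf T}y_i$, for vectors stacked over the agents |
| $\lVert\cdot\rVert$, $(\cdot)^*$ | associated norm (or operator norm), adjoint |
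| $\rho(\cdot)$ | spectral radius |
| $\imath$ | imaginary unit |

### 1.1. Problem Formulation

The agents implement

$$\phi_{i,n}=\psi_{i,n}(\hat x_{i,n-1}),\qquad \hat x_{i,n}=\sum_j c_{ij}\phi_{j,n},\tag{1}$$

or, in stacked form, $\hat x_n=\mathcal C\Psi_n(\hat x_{n-1})$. In filtering, the local map is

$$\psi_{i,n}(x)=f(x)+G_{i,n}\big(y_{i,n}-h_i(f(x))\big),$$

with evolution function $f$, observation function $h_i$, observation $y_{i,n}$, and gain $G_{i,n}$. In learning, it is $\psi_{i,n}(x)=x-\zeta\nabla J_{i,n}(x)$, with cost $J_{i,n}$ and step-size $\zeta$.

**Assumption 1:** The matrix $C$ is row-stochastic and primitive.

**Assumption 2:** The local maps are continuously differentiable, and their Jacobians are symmetric and uniformly bounded.

Symmetry is automatic for scalar filters and for gradient steps, whether or not the costs are convex. Without it, the test fails on every network: all agents may alternate between the nilpotent Jacobian $\left[\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\right]$ and its transpose.

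### 1.2. From Discrepancy to the Spectral Radius Test

The centralised benchmark is $\bar x_n=\sum_i\pi_i\psi_{i,n}(\bar x_{n-1})$, which is the federated recursion of [1] when $\pi$ is uniform. Since $C\mathbf 1=\mathbf 1$, the discrepancy $\Delta_n=\mathbf 1\otimes\bar x_n-\hat x_n$ satisfies exactly

$$\Delta_n=\mathcal C\,(D_n\Delta_{n-1}+s_n),\tag{2}$$

where

$$D_n=\int_0^1\Psi_n'(\hat x_{n-1}+t\Delta_{n-1})\,dt,\qquad s_{i,n}=\bar x_n-\psi_{i,n}(\bar x_{n-1}).$$

The matrix $D_n$ is block-diagonal and self-adjoint. The forcing $s_n$ is *centred*, that is, $\sum_i\pi_is_{i,n}=0$.

Let $g_n=\rho(\mathcal CD_n)$. For linear models this is the quantity in [1, Theorem 3], with the selection matrices there absorbed into the gains. The test, in its uniform form, is

$$\exists\,k\ge0,\ \gamma<1:\qquad \prod_{j=0}^{k}g_{n-j}\le\gamma\quad\text{for all }n>k.\tag{3}$$

## 2. Reversibility and Stability

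The matrix $C$ is *reversible* if $\pi_ic_{ij}=\pi_jc_{ji}$ for all $i,j$, that is, if $C=C^*$. For any $C$, one has $\|C\|=1$, and the restriction $C_0$ to centred vectors satisfies $\rho(C_0)<1$. Failure of the test will be traced to the two operators

$$Z=C_0(I-C_0)^{-1},\qquad K=C_0(I-C_0)^{-2}.$$

**Lemma 1:** If $C$ is not reversible, then neither $Z$ nor $K$ is self-adjoint.

*Proof of Lemma 1:* Given in SM-1 of the Supplementary Material.

### 2.1. The Case of Streaming Data

**Theorem 1:** For any $\varepsilon>0$, the following are equivalent.

(a) In every dimension, for all local maps satisfying Assumption 2 and all initial estimates, condition (3) and boundedness of $s_n$ imply boundedness of $\Delta_n$.

(b) The same implication holds for scalar linear maps whose slopes are periodic in $n$ and lie in $[e^{-\varepsilon},e^{\varepsilon}]$.

(c) The matrix $C$ is reversible and has no negative eigenvalue.

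Under (c), with $\lambda_2$ the second largest eigenvalue of $C$,

$$\|\Delta_n\|\le\|D_1\Delta_0\|\prod_{j=2}^ng_j+\sqrt{\lambda_2}\,\sum_{m=1}^n\|s_m\|\prod_{j=m+1}^ng_j.\tag{4}$$

*Proof of Theorem 1:* Given in SM-2.

**Remark 1:** Sufficiency rests on a standard symmetrisation, and matrices of type (c) have long been used in spectral radius inequalities [11]. The main content of Theorem 1 is that no other matrix will do. The bound (4) is global and holds for each noise realisation. Unlike the analysis in [1], it requires no assumption on linearisation residuals.

**Remark 2:** A network admits weights of type (c) exactly when its two-way links connect all agents. Indeed, reversible weights cannot use a one-way link, and $(I+P)/2$ is of type (c) when $P$ is the simple random walk on a connected undirected graph.

The error of the test under slow variation is considered next. For $d=1$ and $u\in\mathbb R^N$, let $M(u)=C\operatorname{diag}(e^{u_i})$ and $g(u)=\rho(M(u))$. Define

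$$\chi(\delta)=\sup\ \limsup_{n\to\infty}\frac1n\log\frac{\|M(u_n)\cdots M(u_1)\|}{g(u_n)\cdots g(u_1)},$$

where the supremum is over sequences of vectors with $\|u_n\|_\infty\le\varepsilon$ and $\|u_{n+1}-u_n\|_\infty\le\delta$. Thus, $\chi(\delta)$ is the largest amount by which the test underestimates the growth exponent.

**Theorem 2:** For fixed $C$ and $\varepsilon>0$, as $\delta\to0$,

$$\chi(\delta)=\begin{cases}0&\text{if $C$ is reversible with no negative eigenvalue,}\\ \Theta(\delta^2)&\text{if $C$ is reversible with a negative eigenvalue,}\\ \Theta(\delta)&\text{if $C$ is not reversible.}\end{cases}$$

The lower bounds are achieved by periodic sequences.

*Proof of Theorem 2:* Given in SM-3.

**Remark 3:** The first-order error is a geometric phase, of the kind known from stochastic pumps [12]. Related corrections for switching among finitely many matrices appear in [10]. The proof shows that this phase vanishes around every loop precisely when $C$ is reversible.

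On reversible networks with positive self-weights, the test can be repaired without limiting the speed of variation.

**Theorem 3:** Let $C$ be reversible with all $c_{ii}\ge\alpha$, where $0<\alpha\le\frac12$, and let all $D_n$ be positive semidefinite. Then, in every dimension,

$$\|\mathcal CD_n\cdots\mathcal CD_1\|\le\frac{\kappa^{n-1}}{\alpha}\prod_{j=1}^ng_j,\qquad\kappa=\frac{1-\alpha}{\alpha}.$$

Hence, the test is correct once $g_n$ is replaced by $\kappa g_n$. No smaller factor depending only on $\alpha$ has this property.

*Proof of Theorem 3:* Given in SM-4.

### 2.2. The Case of Fixed Costs

The failures above are driven by time variation. Now let $\psi_i(x)=x-\zeta\nabla J_i(x)$, with fixed twice continuously differentiable costs satisfying

$$\zeta\,\|\nabla^2J_i(x)\|\le\varepsilon<1\quad\text{for all }i,x.\tag{5}$$

Suppose that the test is passed in a single step at every state of the network:

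$$g^\star=\sup_{x\in\mathbb R^{Nd}}\rho\big(\mathcal C\Psi'(x)\big)<1.\tag{6}$$

Whether (6) forces global convergence is the Markus–Yamabe problem for diffusion learning. The negative part of the answer uses the following function and rotation on $\mathbb R^6=\mathbb C^3$:

$$V(z)=\frac{\operatorname{Re}(z_1z_2z_3)}{\sqrt{1+|z|^2}}-\frac{|z|^2}{6},\qquad\Omega z=\imath\,(z_1,\,2z_2,\,-3z_3).$$

**Lemma 2:** (i) One has $\nabla V(0)=0$, $V(z)\le|z|^2$, and $\nabla V(z)^{\mathsf T}\Omega z=0$. There is $\beta>0$ such that $|\nabla V(z)|\ge\beta|z|$ whenever $V(z)>0$.

(ii) The Hessians of $V$ lie in a compact convex set $\mathcal S$ of symmetric matrices. For every sufficiently small $\tau>0$, all matrices $\Omega+\tau S$ with $S\in\mathcal S$ have their eigenvalues in the open left half-plane.

*Proof of Lemma 2:* Given in SM-5.

**Theorem 4:** For any $\varepsilon\in(0,1)$, conditions (5) and (6) guarantee global convergence of (1) if and only if $C$ is reversible. More precisely:

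(a) If $C$ is reversible, then (1) has a unique fixed point, which is globally exponentially stable. The constants depend only on $\varepsilon$ and $g^\star$.

(b) If $C$ is not reversible, there are a step-size and real-analytic costs on $\mathbb R^6$, with $\nabla J_i(0)=0$, that satisfy (3), (5), and (6), while $\|\hat x_n\|$ grows exponentially from an open set of initial states. This set contains a state in which all agents agree.

(c) Suppose in (b) that $C$ has an eigenvalue with $|2\lambda-1|<1$, as happens whenever all $c_{ii}>\frac12$. Then the costs can be chosen so that, in addition, $\sum_i\pi_iJ_i$ is strongly convex and the centralised recursion is a global contraction.

*Proof of Theorem 4:* Given in SM-6 and SM-7.

**Remark 4:** Part (a) uses the two-step energy known from symmetric neural networks [13]. The cubic term in $V$ is borrowed from the explosive three-wave resonance of plasma physics [14]. Every local update in (b) is a gradient step, so the rotation $\Omega$ has to be supplied by the network. It arises from the skew part of $Z$.

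**Remark 5:** Earlier failures of decentralised or federated gradient methods exploit non-Lipschitz local gradients [15] or several local steps per round [16]. Neither is present in Theorem 4. The costs in (b) are individually non-convex and depend on the step-size, and dimension six is not claimed to be minimal.

## 3. Numerical Example

Both examples are scalar, noise-free filters evaluated in closed form. All estimates start with the same nonzero error, so that $\Delta_0=0$. As the models are linear, adding zero-mean noise cannot reduce the mean square discrepancy.

### 3.1. Symmetric Weights

Two agents track $f(x)=1.5x$ with $c_{11}=c_{22}=\alpha$. The second agent has no sensor. The first observes $x$ and alternates between gains $1$ and $0.4$, so its slopes are $0$ and $0.9$ and its update is always contractive. Over two steps, the centralised error is multiplied by $0.75\times1.2=0.9$. For the network,

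$$g_1g_2=1.5\alpha\Big(1.2\alpha+\sqrt{1.44\alpha^2-1.35(2\alpha-1)}\Big),$$

$$\rho(CD_2CD_1)=1.35(1-\alpha)^2+2.25\alpha^2.$$

| $\alpha$ | Eigenvalues of $C$ | Test value $g_1g_2$ | True two-step factor |
|---|---|---|---|
| $0.10$ | $1,\ -0.8$ | $0.175$ | $1.116$ |
| $0.55$ | $1,\ 0.1$ | $0.997$ | $0.954$ |

In the first row the test is passed comfortably and the discrepancy diverges, which contradicts [1, Theorem 3] as stated. The second row replaces $C$ by $(I+C)/2$, and Theorem 1 then certifies stability.

### 3.2. Directed Ring

Three agents track $f(x)=1.4x$, and each averages equally with its predecessor on a ring. One agent at a time observes $x$ with unit gain, and this role passes to its successor every second step. Then $g_n=0.7$ for all $n$, and the centralised error contracts by $14/15$ per step.

The intermediate errors of the two idle agents, listed in ring order, are multiplied alternately by $0.7\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ and $0.7\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. Therefore, they grow at the rate $0.7(1+\sqrt5)/2\approx1.133$ per step. Self-weights of $\frac12$, which suffice on reversible networks, do not rescue the test here.

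## 4. Conclusion

The networks on which the spectral radius test is correct have been characterised. Streaming data require reversible weights with a nonnegative spectrum, whereas fixed costs with conventional step-sizes require only reversibility. On all other networks, the test fails even for local Jacobians arbitrarily close to the identity.

## Supplementary Material

### SM-1: Proof of Lemma 1

The constant vectors and the centred vectors form orthogonal $C$-invariant subspaces. Hence, $C$ is reversible exactly when $C_0$ is self-adjoint. The claim for $Z$ follows from $I+Z=(I-C_0)^{-1}$.

Suppose that $K$ is self-adjoint. Its eigenspaces are orthogonal, span the centred vectors, and are invariant under $C_0$. On the eigenspace with eigenvalue $\nu$, one has $\nu(I-C_0)^2=C_0$.

If $\nu=0$, then $C_0=0$ there. Otherwise, the roots of this quadratic have product one, so

$$(C_0-\lambda I)(C_0-\lambda^{-1}I)=0,$$

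where $\lambda$ is an eigenvalue of $C_0$ on that eigenspace. Since $\rho(C_0)<1<|\lambda^{-1}|$, the second factor is invertible. Thus, $C_0=\lambda I$ there, and $\lambda$ is real because $C_0$ is. It follows that $C_0$ is self-adjoint. ∎

### SM-2: Proof of Theorem 1

*(c) implies (a).* Let $R=\mathcal C^{1/2}$. The operator $RD_jR$ is self-adjoint, so $\|RD_jR\|=\rho(RD_jR)=g_j$. Moreover,

$$\mathcal CD_n\cdots\mathcal CD_{m+1}\,\mathcal C=R\,(RD_nR)\cdots(RD_{m+1}R)\,R.\tag{7}$$

Here $\|R\|=1$, and $\|Rs\|\le\sqrt{\lambda_2}\|s\|$ for centred $s$. Iterating (2) gives (4). The $g_j$ are bounded by Assumption 2, so (3) makes the products in (4) decay geometrically in their length. This proves (a).

*(a) implies (b).* This is a special case.

*(b) implies (c).* Suppose that (c) fails. The lower bounds in SM-3, which do not use Theorem 1, give a $T$-periodic sequence with $\|u_n\|_\infty\le\varepsilon/2$ and

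$$a:=\rho\big(M(u_T)\cdots M(u_1)\big)>b:=\prod_{n=1}^Tg(u_n).$$

By monotonicity of the spectral radius of nonnegative matrices, $a^{1/T}$ and $b^{1/T}$ lie in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$. Multiply all slopes by $(ab)^{-1/(2T)}$. The new slopes lie in $[e^{-\varepsilon},e^\varepsilon]$ and satisfy (3) with $k=T-1$ and $\gamma=\sqrt{b/a}$.

The product over one period is now a nonnegative matrix with spectral radius $\sqrt{a/b}>1$. For the linear maps with these slopes, take $\bar x_0=0$ and $\hat x_0=\mathbf 1$. Then $s_n=0$, while $\Delta_n$ is unbounded. ∎

### SM-3: Proof of Theorem 2

The first case follows from (7), with constant sequences giving equality. In the remainder, implicit constants depend only on $C$ and $\varepsilon$.

*Step 1: the first-order term.* Choose positive vectors $r(u)$ and $\ell(u)$, smooth in $u$, with

$$Mr=gr,\qquad M^*\ell=g\ell,\qquad\langle\ell,r\rangle=1.$$

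This is possible because the Perron eigenvalue is simple. Define the one-form $\omega=\langle d\ell,r\rangle$. Let subscripts denote evaluation at $u_n$, and let $\Gamma_n$ be the polygonal path through $u_1,\dots,u_n$. It will be shown that

$$\log\frac{\|M_n\cdots M_1\|}{g_n\cdots g_1}=\int_{\Gamma_n}\omega+O(1+n\delta^2).\tag{8}$$

Let $H(x,y)=\log\max_{i,j}\frac{x_iy_j}{x_jy_i}$ be Hilbert's projective metric on positive vectors. By Birkhoff's theorem [17, Ch. 3], a nonnegative matrix without zero rows does not expand $H$. A positive matrix contracts $H$ by a factor below one that can be bounded in terms of the ratio of its extreme entries. Thus, if $C^p$ is positive, every product of $p$ admissible matrices contracts $H$ by a common factor $\theta<1$.

Put $x_n=M_n\cdots M_1r_1$ and $e_n=H(x_n,r_n)$. Since $M_{n+1}$ fixes the ray of $r_{n+1}$,

$$e_{n+1}\le H(x_n,r_{n+1})\le e_n+O(\delta).$$

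The same estimate, applied to the orbit starting from $r_n$, gives $H(M_{n+p}\cdots M_{n+1}r_n,r_{n+p})=O(\delta)$. Hence, $e_{n+p}\le\theta e_n+O(\delta)$. As $e_1=0$, one has $e_n=O(\delta)$ uniformly in $n$, and so $x_n/\langle\ell_n,x_n\rangle=r_n+O(\delta)$. Therefore,

$$\frac{\langle\ell_{n+1},x_{n+1}\rangle}{g_{n+1}\langle\ell_n,x_n\rangle}=\frac{\langle\ell_{n+1},x_n\rangle}{\langle\ell_n,x_n\rangle}=1+\langle\ell_{n+1}-\ell_n,r_n\rangle+O(\delta^2).$$

The logarithm of the right side is $\int_{u_n}^{u_{n+1}}\omega+O(\delta^2)$. Finally, $\langle\ell_n,x_n\rangle$ is comparable to $\|M_n\cdots M_1\|$, since the product is nonnegative and the entries of $\ell$ and $r$ are bounded above and away from zero. Summation proves (8). In particular, $\chi(\delta)=O(\delta)$ for every $C$.

*Step 2: non-reversible weights.* Normalise $\langle\mathbf 1,r\rangle=1$, so that $r(0)=\ell(0)=\mathbf 1$. Differentiating the eigenvector equations at $u=0$ in a centred direction $v$ gives

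$$\partial_vg=0,\qquad\partial_vr=Zv,\qquad\partial_v\ell=(I-C_0^*)^{-1}v.\tag{9}$$

Consequently, at $u=0$ and for centred $v,w$,

$$d\omega(v,w)=\langle\partial_w\ell,\partial_vr\rangle-\langle\partial_v\ell,\partial_wr\rangle=\langle w,Kv\rangle-\langle v,Kw\rangle.$$

By Lemma 1, this is nonzero for some $v,w$. By Stokes' theorem, a small, suitably oriented circle in their span lies in $[-\varepsilon,\varepsilon]^N$ and has $\oint\omega=\omega_0>0$.

Traverse this circle periodically in $T=\Theta(1/\delta)$ equal steps, each of size at most $\delta$. The integral over the resulting polygon tends to $\omega_0$ as $\delta\to0$. By (8), the excess growth exponent is $(\omega_0+o(1))/T+O(\delta^2)$, which is positive and of order $\delta$.

*Step 3: reversible weights.* With $U=\operatorname{diag}(u)$, take $\ell=e^Ur$ and normalise $\langle e^Ur,r\rangle=1$. Differentiating the normalisation gives $\langle\ell,dU\,r\rangle+2\langle\ell,dr\rangle=0$. Since $dg=g\langle\ell,dU\,r\rangle$,

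$$\omega=\langle\ell,dU\,r\rangle+\langle\ell,dr\rangle=\tfrac12\,d\log g.$$

The integral in (8) is therefore bounded, and $\chi(\delta)=O(\delta^2)$.

For the lower bound, let $Cv=\lambda v$ with $\lambda<0$ and $\|v\|=1$, so that $v$ is centred. Take $u_n=(-1)^ntv$ with $t=\delta/(2\|v\|_\infty)$. Write $D_\pm$, $g_\pm$, and $\ell_\pm$ for the values of $e^U$, $g$, and $\ell$ at $\pm tv$. The vectors $D_\pm^{-1/2}\ell_\pm$ have unit norm, and $\langle\ell_\pm,C\ell_\pm\rangle=g_\pm$. Thus,

$$\begin{aligned}\rho(CD_+CD_-)^{1/2}&=\|D_+^{1/2}CD_-^{1/2}\|\ge\langle\ell_+,C\ell_-\rangle\\&=\tfrac12(g_++g_-)-\tfrac12\langle\ell_+-\ell_-,C(\ell_+-\ell_-)\rangle.\end{aligned}$$

The present normalisation also makes $\partial_vr$ centred at $u=0$, so (9) applies and gives $\ell_+-\ell_-=2tv/(1-\lambda)+O(t^2)$. Hence,

$$\rho(CD_+CD_-)^{1/2}\ge\sqrt{g_+g_-}+\frac{2|\lambda|}{(1-\lambda)^2}\,t^2+O(t^3),$$

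which gives a positive excess of order $\delta^2$. ∎

### SM-4: Proof of Theorem 3

One has $g_j=\|D_j^{1/2}\mathcal CD_j^{1/2}\|$. The $i$th diagonal block of this operator is $c_{ii}$ times that of $D_j$, so $\|D_j\|\le g_j/\alpha$. After factoring each $D_j$ into its square roots, it suffices to show that

$$\|D_{j+1}^{1/2}\mathcal CD_j^{1/2}\|\le\kappa\sqrt{g_jg_{j+1}}.\tag{10}$$

If either spectral radius is zero, so is the corresponding $D$. Otherwise, rescale so that $g_j=g_{j+1}=1$. Let $p$ and $q$ be images of unit vectors under $D_{j+1}^{1/2}$ and $D_j^{1/2}$. Then

$$\langle p,\mathcal Cp\rangle,\ \langle q,\mathcal Cq\rangle\le1,\qquad\|p\|^2,\ \|q\|^2\le1/\alpha.$$

Write $C=\alpha I+(1-\alpha)P$, where $P$ is stochastic and self-adjoint, so that $\|P\|\le1$. If $\langle p,q\rangle\le0$, then $\langle p,\mathcal Cq\rangle\le(1-\alpha)\|p\|\|q\|\le\kappa$. If $\langle p,q\rangle>0$, then $\|p-q\|^2\le2/\alpha$, and $\mathcal C\succeq-(1-2\alpha)I$ gives

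$$2\langle p,\mathcal Cq\rangle\le2-\langle p-q,\mathcal C(p-q)\rangle\le2+\frac{2(1-2\alpha)}\alpha=2\kappa.$$

This proves (10). Correctness of the modified test follows by iterating (2).

For sharpness, take two agents with $c_{11}=c_{22}=\alpha$, and let $D_n$ alternate between $\operatorname{diag}(a,0)$ and $\operatorname{diag}(0,a)$, for any $a>0$. Then $g_n=\alpha a$, whereas the true growth factor per step is $(1-\alpha)a=\kappa g_n$. ∎

### SM-5: Proof of Lemma 2

Write $P=\operatorname{Re}(z_1z_2z_3)$ and $R=\sqrt{1+|z|^2}$.

*(i)* Clearly $\nabla V(0)=0$. The arithmetic–geometric mean inequality gives $|P|\le3^{-3/2}|z|^3$, and hence $V\le|z|^2$. Since $1+2-3=0$, the function $V$ is invariant under the rotations $e^{t\Omega}$, so $\nabla V^{\mathsf T}\Omega z=0$.

For $z\ne0$, put $p=P/|z|^3$ and $\sigma=|z|/R$. Then $V>0$ means $p\sigma>1/6$. One has $z^{\mathsf T}\nabla P=3P$, and the inequality $(ab+bc+ca)^2\ge3abc(a+b+c)$ gives

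$$|\nabla P|^2=|z_1z_2|^2+|z_2z_3|^2+|z_3z_1|^2\ge\sqrt3\,P|z|.$$

Splitting $\nabla V$ into tangential and radial parts yields

$$\frac{|\nabla V|^2}{|z|^2}\ge\sigma^2p\,(\sqrt3-9p)+\Big(p\sigma(3-\sigma^2)-\tfrac13\Big)^2.$$

On the compact set $\{0\le\sigma\le1,\ p\le3^{-3/2},\ p\sigma\ge1/6\}$, both terms are nonnegative. The second vanishes only at $(\sigma,p)=(1,1/6)$, where the first is positive. Thus, their sum has a positive minimum $\beta^2$.

*(ii)* Derivatives of $1/R$ of order $j$ are $O(R^{-1-j})$, so $\nabla^2V$ is bounded. Since $P$ is real-linear in each $z_k$, the trace of the $k$th diagonal $2\times2$ block of $\nabla^2V$ is

$$-\frac{P}{R^3}\,(4-3t^2)-\frac23,\qquad t=\frac{|z_k|}{R}\in[0,1].$$

As $|P|/R^3\le t(1-t^2)/2$, the first term is at most

$$\tfrac12t(1-t^2)+\tfrac32t(1-t^2)^2\le\frac1{3\sqrt3}+\frac{24}{25\sqrt5}<\frac58.$$

Each of the three traces is therefore at most $-1/24$. Let $\mathcal S$ consist of the symmetric matrices that satisfy these three trace bounds and have norm at most $\sup\|\nabla^2V\|$.

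The real skew-symmetric matrix $\Omega$ has the simple eigenvalues $\pm\imath,\pm2\imath,\pm3\imath$. Its unit eigenvectors have the form $(1,\pm\imath)/\sqrt2$ within a single block. Hence, uniformly over $\mathcal S$, the eigenvalues of $\Omega+\tau S$ are

$$\pm k\imath+\tfrac\tau2\operatorname{tr}S_{kk}+O(\tau^2),\qquad k=1,2,3.$$

Their real parts are negative for small $\tau>0$. ∎

### SM-6: Proof of Theorem 4(a)

By (5), $\psi_i$ is the gradient of the strongly convex function $|x|^2/2-\zeta J_i(x)$. Let $F_i$ be its convex conjugate, and put $F(y)=\sum_i\pi_iF_i(y_i)$. With gradients taken in $\langle\cdot,\cdot\rangle$, one has $\nabla F=\Psi^{-1}$ and

$$(1+\varepsilon)^{-1}I\preceq\nabla^2F\preceq(1-\varepsilon)^{-1}I.$$

For $D=\Psi'(x)$, reversibility turns (6) into $\|D^{1/2}\mathcal CD^{1/2}\|\le g^\star$. Equivalently, $\pm\mathcal C\preceq g^\star\nabla^2F$ everywhere. Therefore, both functions

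$$F_\pm(y)=F(y)\pm\tfrac12\langle y,\mathcal Cy\rangle$$

are $\mu$-strongly convex, with $\mu=(1-g^\star)/(1+\varepsilon)$.

The stacked intermediate estimates obey $\nabla F(\phi_{n+1})=\mathcal C\phi_n$. The unique fixed point of this recursion is the minimiser $\phi^\star$ of $F_-$. Define the symmetric function

$$E(y,y')=F(y)+F(y')-\langle y,\mathcal Cy'\rangle-2F_-(\phi^\star).$$

With $y=m+h$ and $y'=m-h$,

$$E=\big[F_+(m+h)+F_+(m-h)-2F_+(m)\big]+2\big[F_-(m)-F_-(\phi^\star)\big].$$

Hence, $E$ is bounded above and below by positive multiples of $\|y-\phi^\star\|^2+\|y'-\phi^\star\|^2$.

Let $E_n=E(\phi_n,\phi_{n-1})$ for $n\ge2$. Since $\phi_{n+1}$ minimises $E(\phi_n,\cdot)$,

$$E_n-E_{n+1}\ge\frac{\|\phi_{n+1}-\phi_{n-1}\|^2}{2(1+\varepsilon)}.$$

The recursion also gives

$$\nabla F_+(\phi_n)-\nabla F_+(\phi_{n-1})=\nabla F(\phi_{n+1})-\nabla F(\phi_{n-1}),\qquad\nabla F_-(\phi_n)=\mathcal C(\phi_{n-1}-\phi_n).$$

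By strong convexity, these identities imply

$$\mu\|\phi_n-\phi_{n-1}\|\le\frac{\|\phi_{n+1}-\phi_{n-1}\|}{1-\varepsilon},\qquad\mu\|\phi_n-\phi^\star\|\le\|\phi_n-\phi_{n-1}\|.$$

Thus, $E_n\le A(E_n-E_{n+1})$ for some $A>1$ depending only on $\varepsilon$ and $g^\star$. It follows that $E_{n+1}\le(1-1/A)E_n$, and $\hat x_n=\mathcal C\phi_n$ converges exponentially to $\mathcal C\phi^\star$. ∎

### SM-7: Proof of Theorem 4(b) and 4(c)

*Step 1: the costs.* By Lemma 1, there are centred $v,w\in\mathbb R^N$ with

$$\langle w,Zv\rangle-\langle v,Zw\rangle=1.\tag{11}$$

Put $q=\langle v,Zv\rangle+\langle w,Zw\rangle$. On $\mathbb R^6=\mathbb C^3$, with bars on coordinates denoting complex conjugation, define the real symmetric operators

$$Xz=(\bar z_1,\sqrt2\,\bar z_2,\sqrt3\,\bar z_3),\qquad Yz=\imath(\bar z_1,\sqrt2\,\bar z_2,-\sqrt3\,\bar z_3),\qquad\Lambda z=(z_1,2z_2,3z_3).$$

They satisfy $X^2=Y^2=\Lambda$ and $YX=-XY=\Omega$. Set

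$$B_i=v_iX+w_iY,\qquad\tilde B_i=(Zv)_iX+(Zw)_iY.$$

Both families have zero $\pi$-mean. From (11) and $C_0(I+Z)=Z$,

$$\sum_i\pi_iB_i\tilde B_i=q\Lambda+\Omega,\qquad\sum_jc_{ij}(B_j+\tilde B_j)=\tilde B_i.\tag{12}$$

Fix $\tau$ as in Lemma 2, and let $W(z)=\tau V(z)-\frac q2z^{\mathsf T}\Lambda z$. The costs and local maps are

$$J_i(z)=-\tfrac12z^{\mathsf T}B_iz-\zeta W(z),\qquad\psi_i(z)=z+\zeta B_iz+\zeta^2\nabla W(z).$$

These are real-analytic, have $\nabla J_i(0)=0$, and satisfy (5) for small $\zeta$. All constants below are independent of $\zeta$ and of the state.

*Step 2: mean and disagreement.* Every network state can be written uniquely as

$$x_i=z+\zeta\tilde B_iz+\eta_i,$$

where $z=\sum_i\pi_ix_i$ and $\eta$ is centred. As $\nabla W$ is globally Lipschitz,

$$\psi_i(x_i)=z+\zeta(B_i+\tilde B_i)z+\eta_i+\zeta^2\big(B_i\tilde B_iz+\nabla W(z)\big)+O\big(\zeta\|\eta\|+\zeta^3|z|\big).$$

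Apply $\mathcal C$ and use (12), $\pi^{\mathsf T}C=\pi^{\mathsf T}$, and $\nabla W(0)=0$. The next state has coordinates

$$\begin{aligned}z^+&=z+\zeta^2\big(\Omega z+\tau\nabla V(z)\big)+O\big(\zeta\|\eta\|+\zeta^3|z|\big),\\ \eta^+&=\mathcal C\eta+O\big(\zeta\|\eta\|+\zeta^2|z|\big).\end{aligned}\tag{13}$$

Since $\rho(C_0)<1$, there is an inner-product norm $\|\cdot\|_0$ on centred vectors in which $\mathcal C$ has norm $\theta<1$.

*Step 3: the test is passed.* Consider any block-diagonal $D$ with blocks

$$I+\zeta B_i+\zeta^2(\tau S_i-q\Lambda),\qquad S_i\in\mathcal S.$$

This class contains every $\Psi'(x)$ and, by convexity of $\mathcal S$, every $D_n$ in (2). The calculation in Step 2 applies to the linear map $\mathcal CD$. It gives (13), uniformly in the $S_i$, with $\nabla V(z)$ replaced by $Sz$, where $S=\sum_i\pi_iS_i\in\mathcal S$.

Let $(z,\eta)$ be a complex eigenvector of $\mathcal CD$ whose eigenvalue satisfies $|\lambda|\ge(1+\theta)/2$. For small $\zeta$, the second line of (13) gives $\|\eta\|=O(\zeta^2|z|)$, so $z\neq0$. The first line then shows that $(\lambda-1)/\zeta^2$ is an eigenvalue of a matrix within $O(\zeta)$ of $\Omega+\tau S$.

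By Lemma 2(ii) and compactness, this number is bounded, and its real part is below a negative constant. Hence, $\rho(\mathcal CD)\le1-\beta_0\zeta^2$ for some $\beta_0>0$ and all small $\zeta$. This proves (3) and (6).

*Step 4: divergence.* Suppose that $V(z)>0$. Taylor's theorem, the bounded Hessian of $V$, Lemma 2(i), and (13) give

$$V(z^+)\ge V(z)+\tau\beta^2\zeta^2|z|^2-O\big(\zeta|z|\|\eta\|+\zeta^3|z|^2+\zeta^2\|\eta\|^2\big).$$

By Young's inequality, there are constants $\beta_1,A_1,A_2>0$ and $\theta_1\in(0,1)$ such that, for small $\zeta$,

$$V(z^+)\ge V(z)+2\beta_1\zeta^2|z|^2-A_1\|\eta\|_0^2,\qquad\|\eta^+\|_0^2\le\theta_1\|\eta\|_0^2+A_2\zeta^4|z|^2.$$

Define

$$L=V(z)-\frac{A_1}{1-\theta_1}\|\eta\|_0^2,$$

so that $L\le V(z)\le|z|^2$. For small $\zeta$, whenever $L>0$,

$$L^+\ge L+\beta_1\zeta^2|z|^2\ge(1+\beta_1\zeta^2)L.$$

Thus, the open set $\{L>0\}$ is invariant, and every orbit in it satisfies $\|\hat x_n\|^2\ge(1+\beta_1\zeta^2)^nL_0$.

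If all agents start from $z=(2,2,2)$, then $V(z)=8/\sqrt{13}-2>0$ and $\eta=O(\zeta)$. Hence, $L_0>0$ for small $\zeta$, which proves (b).

*Step 5: the centralised recursion.* The condition $|2\lambda-1|<1$ gives $\lambda\ne1$ and $\operatorname{Re}\frac{\lambda}{1-\lambda}>0$. If all $c_{ii}>\frac12$, Gershgorin's theorem shows that it holds for every eigenvalue other than $1$.

Under this condition, $Z$ has an eigenvalue with positive real part. Therefore, $\langle v,Zv\rangle>0$ on a nonempty open set of centred vectors. Choose such a $v$ outside $\ker(Z-Z^*)$, and then choose $w$ satisfying (11). Replacing $(v,w)$ by $(tv,w/t)$ with $t$ large preserves (11) and makes $q>0$.

Now take $\tau$ small enough that also $\tau\sup\|\nabla^2V\|\le q/2$. Then $\nabla^2W\preceq-\frac q2I$, so $\sum_i\pi_iJ_i=-\zeta W$ is strongly convex. For small $\zeta$, the centralised map $z\mapsto z+\zeta^2\nabla W(z)$ is a global contraction. This proves (c). ∎
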